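\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The distance from band matrices to matrices of proportional rank\\ in the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n\times n$ matrices with fixed band width and bounded entries, and let $r/n\to\alpha\in(0,1)$. We prove that their maximum-norm distance to the matrices of rank $r$ lies between $\Psi$ and $\sqrt{\pi/2}\,\Psi$, up to $o(n^{-1/2})$. Here $\Psi$ is obtained by maximizing an explicit function of the singular values over row and column weights, which is a concave problem. Both constants are optimal. For banded Toeplitz matrices and banded random uniform matrices, the distance multiplied by $\sqrt n$ converges. For nonnegative Toeplitz symbols we determine when the limit equals the lower bound. For the second-difference matrix this happens if and only if $\alpha\le1/2$, and the distance is then asymptotic to $\sqrt{4/r-6/n}$.
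\end{abstract}

\section{Introduction}

In a unitarily invariant norm, the singular values of a matrix determine its distance to the matrices of rank $r$ \cite{EY,Mirsky}. No such formula is available for
\[
d_r(X)=\min\{\|X-Y\|_{\max}:\rank Y\le r\},\qquad \|X\|_{\max}=\max_{i,j}|X(i,j)|,
\]
and even $d_1(X)$ is NP-hard to compute \cite{GS}. Cross approximation relates $d_r(X)$ to the Hilbert numbers of $X$, but only within a factor of order $r$ \cite{Skeleton}. Upper bounds that need no decay of the singular values come from random embeddings \cite{ALSV,UT}. Budzinskiy sharpened them with the Hanson--Wright inequality; we state his result for square matrices.

\begin{theorem}[{\cite[Theorem~3.4]{Bud}}]\label{thm:bud}
There is an absolute constant $C$ with the following property. If $X\in\R^{n\times n}$ has rank $k$, its column and row spaces have coherences $\mu_{\rm col}$ and $\mu_{\rm row}$, and $C\log(4n^2)\le r\le k$, then
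\[
d_r(X)\le\sqrt{\frac{C\log(4n^2)}{r}}\cdot\frac kn\sqrt{\mu_{\rm col}\mu_{\rm row}}\,\|X\|_2 .
\]
\end{theorem}

\noindent For large $r$ the logarithm can be reduced. The next statement is a theorem of Alon and Klartag, applied to the rows of $X/\|X\|_2$ and the canonical basis.

\begin{theorem}[{\cite[Theorem~1.2]{AK}}]\label{thm:AK}
There is an absolute constant $C$ such that $d_r(X)\le\varepsilon\|X\|_2$ for all $X\in\R^{n\times n}$, $\varepsilon\in(0,1)$ and $r\ge C\varepsilon^{-2}\log(2+\varepsilon^2n)$.
\end{theorem}

Thus $d_r(X)=\mathcal O(n^{-1/2})$ when $\|X\|_2$ is bounded and $r/n\to\alpha\in(0,1)$. These bounds do not identify the distance for a given matrix. Budzinskiy \cite{Bud} studied this question numerically for identity matrices, banded random matrices and two dense classes. He observed power laws when $r$ is close to the rank of $X$, and a different behavior for small $r$.

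The identity is the classical test case, since $d_r(I_n)$ is a Kolmogorov width of the octahedron; see \cite{Mal}. The argument of Welch \cite{Welch} gives $d_r(I_n)\ge(1-o(1))\sqrt{1/r-1/n}$ when $r/n\to\alpha$. This is sharp along sequences of real equiangular tight frames, such as the Steiner frames \cite{FMT}. We know of no comparable result for any tridiagonal Toeplitz matrix with three nonzero diagonals.

\subsection{Contributions and outline}

Let $M$ have nonzero singular values $\sigma_a$. For real $\rho$ with $0<\rho<\rank M$, set
\begin{equation}\label{eq:Phi}
\Phi_\rho(M)=\sum_a\sigma_a(\lambda-\sigma_a)_+,\qquad\text{where $\lambda$ solves}\quad\sum_a\min\{1,\sigma_a/\lambda\}=\rho .
\end{equation}
Set $\Phi_\rho(M)=0$ for $\rho\ge\rank M$. With $D_p=\diag(p)$, define
\begin{equation}\label{eq:Psi}
\Psi_\rho(X)=\max_{p,q}\ \Phi_\rho\big(D_p^{1/2}XD_q^{1/2}\big)^{1/2},
\end{equation}
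where $p$ and $q$ range over probability vectors. One evaluation of the objective takes one singular value decomposition, and we show that the objective is concave in $(p,q)$.

Our main result is Theorem~\ref{thm:main}. If $X_n\in\R^{n\times n}$ have fixed band width and uniformly bounded entries, and $r/n\to\alpha\in(0,1)$, then
\begin{equation}\label{eq:main}
\Psi_r(X_n)-o(n^{-1/2})\ \le\ d_r(X_n)\ \le\ \sqrt{\pi/2}\;\Psi_r(X_n)+o(n^{-1/2}).
\end{equation}
So weighted singular values determine the leading term within a factor of $1.254$ for every such sequence, with no increase of the rank. The theorem holds for a wider class, which includes finite-difference matrices with bounded entries in any dimension. Neither constant can be improved for any $\alpha$: diagonal matrices attain the lower bound (Corollary~\ref{cor:diag}), and other band matrices come arbitrarily close to the upper bound (Theorem~\ref{thm:sharp}).

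We also prove that $\sqrt n\,d_r$ converges for Toeplitz matrices whose symbol is continuous and almost everywhere nonzero (Theorem~\ref{thm:toep}), and for the banded random matrices of \cite{Bud} with fixed band width (Corollary~\ref{cor:random}). If the Toeplitz symbol is also nonnegative, the limit equals the lower bound exactly when an explicit function is the spectral density of a stationary sequence of signs. For the second-difference matrix this produces a transition at $\alpha=1/2$ (Corollary~\ref{cor:lap}).

The proofs go through block diagonal matrices $I_m\otimes X$. Section~\ref{sec:unb} introduces a relaxation that constrains only the second moments of the error. In Section~\ref{sec:had} we show that this relaxation becomes exact as $m\to\infty$, which is the central step. Section~\ref{sec:hw} compares the relaxation with $\Psi$, and Section~\ref{sec:classes} treats the classes of matrices listed above.

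\section{Unbiased approximations}\label{sec:unb}

The quantity $\Phi_\rho$ is the least variance of an unbiased low-rank approximation. For integer ranks this is known \cite{BGMMS,BCH}; we include the short proof. Write $h_t(\sigma)=t^2-(t-\sigma)_+^2$.

\begin{lemma}\label{lem:Phi}
For every matrix $M$ and $\rho>0$,
\[
\Phi_\rho(M)=\max_{t\ge0}\Big\{\sum_ah_t(\sigma_a)-\rho t^2\Big\}
=\min\big\{\E\|Y-M\|_F^2:\ \E Y=M,\ \E\rank Y\le\rho\big\}.
\]
\end{lemma}
\begin{proof}
Let $M=\sum_a\sigma_au_av_a^T$ be the thin singular value decomposition, and put $Z=\sum_a(t-\sigma_a)_+u_av_a^T$. The nonzero singular values of $M+Z$ are at least $t$. By the Eckart--Young theorem, every $Y$ satisfies
\[
\|Y-M-Z\|_F^2+t^2\rank Y\ge t^2\rank M .
\]
Taking expectations shows that the minimum is at least the maximum. If $\rho\ge\rank M$, both are zero. Otherwise, $t=\lambda$ gives the value $\Phi_\rho(M)$. The same value is the variance of the matrix that keeps the $a$th term of $M$ with probability $\theta_a=\min\{1,\sigma_a/\lambda\}$ and divides it by $\theta_a$.
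\end{proof}

It follows that $\Phi_\rho(M)$ is continuous in $M$, and that $\Phi_\rho$ and $\Psi_\rho^2$ are convex and nonincreasing in $\rho$. Adding independent approximations gives
\begin{equation}\label{eq:sub}
\Psi_{\rho+\rho'}(X+X')^2\le\Psi_\rho(X)^2+\Psi_{\rho'}(X')^2 .
\end{equation}
Since $h_t(\sigma)\le2t\sigma$, we have $\Phi_\rho(M)\le(\sum_a\sigma_a)^2/\rho$. If $X(i,j)=x_i^Ty_j$, the nuclear norm of $D_p^{1/2}XD_q^{1/2}$ is at most $\max_i\|x_i\|\max_j\|y_j\|$. Hence
\begin{equation}\label{eq:crude}
\Psi_\rho(X)\le\rho^{-1/2}\max_i\|x_i\|\max_j\|y_j\|,\qquad\text{and in particular}\quad\Psi_\rho(X)\le\rho^{-1/2}\|X\|_2 .
\end{equation}

For a positive semidefinite matrix $\Sigma$, let $c(\Sigma)$ be the least $c\ge0$ such that $\Sigma\preceq c\,\E\xi\xi^T$ for some random vector $\xi$ with entries $\pm1$. The function $c$ is homogeneous and monotone. Mixing distributions shows that it is subadditive. Independent signs give $c(\Sigma)\le\|\Sigma\|_2$, so $c$ is continuous. The first part of the next lemma is the usual argument for the little Grothendieck inequality \cite{Rietz}.

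\begin{lemma}\label{lem:c}
We have $c(\Sigma)\le\frac\pi2\max_i\Sigma(i,i)$, and $c(vv^T)\le\|v\|_\infty^2$ for every vector $v$.
\end{lemma}
\begin{proof}
After scaling $\Sigma$ and increasing its diagonal, we may assume that $\Sigma(i,i)=1$ for all $i$. Let $g\sim N(0,\Sigma)$ and $\xi=\operatorname{sign}g$. Then $\xi-\sqrt{2/\pi}\,g$ is uncorrelated with $g$, so $\E\xi\xi^T\succeq\frac2\pi\Sigma$. For the second claim, take signs with $\E\xi=v/\|v\|_\infty$.
\end{proof}

Fix $X\in\R^{L\times L}$. An \emph{extension} of $X$ of order $k$ is a block matrix $Y=(Y_{xy})_{x,y\in[k]}$ with $Y_{xx}=X$ for all $x$. Its \emph{density} is $\rank(Y)/k$. The \emph{label} of a pair $x\ne y$ is $\ell_{xy}=(Y_{xy},Y_{yx})$, viewed as a vector in $\R^{2L^2}$. Define
\begin{gather*}
\Sigma(Y)=\frac2k\sum_{x<y}\ell_{xy}\ell_{xy}^T,\\
\kappa(X,\rho)=\inf\big\{c(\Sigma(Y)):\ Y\text{ is an extension of $X$ of density at most }\rho\big\}.
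\end{gather*}
The infimum is over all orders. It is finite for $\rho>0$, since we may take every block equal to $X$. A direct sum of extensions of equal order averages their densities and their matrices $\Sigma$. Thus $\kappa(X,\cdot)$ is nonincreasing and midpoint convex, hence convex and continuous on $(0,\infty)$.

\begin{lemma}\label{lem:test}
Let $Y$ be an extension of order $k$ and density at most $\rho$. For all matrices $S$ and $T$ of compatible sizes,
\begin{equation}\label{eq:test1}
\Phi_\rho(SXT)\le\frac1k\sum_{x\ne y}\|SY_{xy}T\|_F^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:test2}
\Phi_\rho(SXT)\le\kappa(X,\rho)\max_{\|E\|_{\max}\le1}\|SET\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
With independent uniform signs $\epsilon_x$, the block matrix $(\epsilon_x\epsilon_ySY_{xy}T)$ has mean $I_k\otimes SXT$ and rank at most $\rho k$. Since $\Phi_{\rho k}(I_k\otimes M)=k\Phi_\rho(M)$, Lemma~\ref{lem:Phi} gives \eqref{eq:test1}. The right side of \eqref{eq:test1} is the pairing of $\Sigma(Y)$ with the nonnegative quadratic form $(E,E')\mapsto\frac12\|SET\|_F^2+\frac12\|SE'T\|_F^2$. The definition of $c$ now gives \eqref{eq:test2}.
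\end{proof}

\section{An exact limit based on Hadamard matrices}\label{sec:had}

We now turn a bound on the second moments of the labels into a bound on every entry. We need two classical facts. First, for every $k$ there are infinitely many orders of Hadamard matrices divisible by $k$, and the ratio of consecutive ones tends to one. This follows from Paley's matrices of order $p+1$ for primes $p\equiv-1\pmod{4k}$ \cite{Paley} and the prime number theorem for arithmetic progressions. The second fact is Wilson's theorem, which we state for regular graphs.

\begin{theorem}[\cite{Wilson}]\label{thm:wilson}
Let $G$ be a $\Delta$-regular simple graph on $k$ vertices, $\Delta\ge1$. For every sufficiently large multiple $t$ of $k$, the edges of the complete graph on $\Delta t+1$ points can be partitioned into copies of $G$.
\end{theorem}

Our basic operation is the following. Partition the block indices of an extension into \emph{clusters} of size $h$, so that all labels inside a cluster vanish. Take a Hadamard matrix $H$ of order $h$, and conjugate the extension by the orthogonal matrix that acts as $h^{-1/2}H\otimes I_L$ on each cluster. This fixes $I\otimes X$, so the result is an extension of the same density. Between clusters $C$ and $C'$ its labels are
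\begin{equation}\label{eq:mix}
\ell'_{uu'}=\frac1h\sum_{x\in C,\ y\in C'}H(u,x)H(u',y)\,\ell_{xy}.
\end{equation}
We call this operation \emph{mixing}.

We say that an extension has \emph{type} $v=(v_1,\dots,v_J)$, where $v_j\in\R^{2L^2}$, if its block indices carry a $\Delta$-regular simple graph, $\Delta\ge1$, with these properties:
\begin{itemize}
\item the edges are oriented and colored with $J$ colors, each used equally often;
\item an arc $x\to y$ of color $j$ has $\ell_{xy}=\pm v_j/\sqrt\Delta$;
\item nonadjacent pairs have zero labels.
\end{itemize}
For $O\in\R^{J\times J}$, write $Ov$ for the tuple with components $\sum_{j'}O(j,j')v_{j'}$. For even $J$, put
\[
O_0=I_{J/2}\otimes\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
\]

\begin{lemma}\label{lem:move}
Let $J$ be even. If $X$ has an extension of type $v$, then it has an extension of type $O_0v$ and the same density.
\end{lemma}
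\begin{proof}
Let $Y$ be the extension and $k$ its order. We shall cluster many copies of $Y$ so that two clusters are joined either by no arcs or by exactly two parallel arcs, of colors $2i-1$ and $2i$ for some $i$.

Let $\Omega$ be the set of permutations of $[k]$. For $\omega\in\Omega$, let $Y^\omega=(Y_{\omega(x)\omega(y)})_{x,y}$, with the graph relabelled accordingly. The colors are used equally often. Hence for each pair $e=\{x,y\}$ there is an involution $\iota_e$ of $\Omega$ with the following property. If $e$ is not an edge of $Y^\omega$, then $\iota_e\omega=\omega$. Otherwise $e$ has the same orientation in $Y^\omega$ and $Y^{\iota_e\omega}$, and its two colors are $2i-1$ and $2i$ for some $i$.

In the finite group $\Gamma=\Sym(\Omega)\times\Sym(\Omega)^k\times\Z_2^{\binom k2}$, define the involutions
\[
\gamma_e=\big(\iota_e,\ (\iota_{e,z})_{z\in[k]},\ \mathbf 1_e\big),\qquad
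\iota_{e,z}=\begin{cases}\iota_e,&z\in e,\\ \mathrm{id},&z\notin e.\end{cases}
\]
Let $\Gamma_x$ be generated by the $\gamma_e$ with $x\in e$. We claim that
\begin{equation}\label{eq:cap}
\Gamma_x\cap\Gamma_y=\{1,\gamma_{\{x,y\}}\}\qquad(x\ne y).
\end{equation}
Let $\gamma$ lie in the intersection. Its last component can be nonzero only at the pair $\{x,y\}$. After multiplying by $\gamma_{\{x,y\}}$ if necessary, we may assume that it vanishes. Write $\gamma$ as a word in the generators of $\Gamma_x$; each of them occurs an even number of times. For $z\ne x$, the component of $\gamma$ indexed by $z$ is then an even power of $\iota_{\{x,z\}}$, and so is trivial. The same argument in $\Gamma_y$ covers $z=x$. On $\Gamma_x$ the first component equals the component indexed by $x$, so $\gamma=1$. This proves \eqref{eq:cap}. (Much stronger intersection properties of this kind are obtained in \cite{Otto}.)

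Choose a Hadamard order $h$ divisible by every $|\Gamma_x|$. For each $x$, adjoin to $\Gamma$ a new cyclic direct factor of order $h/|\Gamma_x|$ and include it in $\Gamma_x$. Now $|\Gamma_x|=h$ for all $x$, and \eqref{eq:cap} still holds. The group $\Gamma$ acts on $\Omega$ through its first component, and its diagonal action on $\Theta=\Gamma\times\Omega$ is free.

Form the direct sum of the $Y^\omega$ over all $\tau=(\gamma,\omega)\in\Theta$. Its block indices are the pairs $(x,\tau)$, and we take the clusters $\{x\}\times\Gamma_x\tau$. There are no arcs between indices with the same $x$. For $x\ne y$, freeness and \eqref{eq:cap} show that an orbit of $\Gamma_x$ meets an orbit of $\Gamma_y$ either in the empty set or in a set $\{\tau,\gamma_{\{x,y\}}\tau\}$. By the choice of $\iota_{\{x,y\}}$, the clusters are joined as announced.

Now mix. By \eqref{eq:mix}, each pair of parallel arcs becomes $h^2$ arcs with labels
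\[
\pm\frac{v_{2i-1}+v_{2i}}{h\sqrt\Delta}\qquad\text{or}\qquad\pm\frac{v_{2i-1}-v_{2i}}{h\sqrt\Delta}.
\]
The two kinds are equally frequent, because distinct columns of $H$ are orthogonal. Each cluster is joined to $h\Delta/2$ others, so the new graph is regular of degree $h^2\Delta/2$. The new extension therefore has type $O_0v$.
\end{proof}

A signed permutation of a type is again a type of the same extension. Combined with $O_0$, these moves approximate every orthogonal matrix. The statement is close to the universality of the Hadamard and Toffoli gates \cite{Shi}.

\begin{lemma}\label{lem:dense}
For even $J\ge6$, products of $O_0$ and signed permutation matrices are dense in $O(J)$.
\end{lemma}
\begin{proof}
The generators have finite order, so the products form a group. Conjugating the transposition $(1\;3)$ by $O_0$ gives the reflection along $\frac12(1,1,-1,-1,0,\dots)$. Hence the group contains the reflections along $\frac12(1,1,1,1,0,\dots)$ and $\frac12(0,1,1,1,1,0,\dots)$. The angle $\varphi$ between these vectors has $2\cos\varphi=3/2$, which is not an algebraic integer. So the product of the two reflections has infinite order, and the closure of the group has a nonzero Lie algebra.

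This Lie algebra is invariant under conjugation by signed permutations. These act irreducibly on the skew-symmetric matrices: sign changes act on the matrices $e_ie_j^T-e_je_i^T$, $i<j$, by distinct characters, and permutations act on them transitively up to sign. Thus the closure contains $SO(J)$, and it also contains a reflection.
\end{proof}

The last step fills all off-diagonal blocks evenly. It adapts the construction of Steiner equiangular tight frames \cite{FMT}.

\begin{lemma}\label{lem:fill}
Suppose that $X$ has an extension of type $v$ and density $\rho$. Then, as $m\to\infty$, there are matrices $Y_m$ with
\[
\rank Y_m\le(\rho+o(1))m,\qquad\|I_m\otimes X-Y_m\|_{\max}\le(1+o(1))\frac{\max_j\|v_j\|_\infty}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:wilson} to the graph of the extension, with $t$ a Hadamard order. Form a direct sum with one copy of the extension for each copy of the graph. Put two block indices in the same cluster if they correspond to the same point. Every point lies in $t$ copies, and any two clusters are joined by exactly one arc. Mixing gives an extension of order $m'=t(\Delta t+1)$ and density $\rho$, whose labels are zero or $\pm v_j/(t\sqrt\Delta)$. Choose the least admissible $t$ with $m'\ge m$. Then $m'=(1+o(1))m$, and we keep the first $m$ block rows and columns.
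\end{proof}

\begin{theorem}\label{thm:limit}
Let $X\in\R^{L\times L}$ be fixed. If $m\to\infty$ and $r/m\to\rho\in(0,\infty)$, then
\[
m\,d_r(I_m\otimes X)^2\longrightarrow\kappa(X,\rho).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\beta>\kappa(X,\rho)$. By continuity of $\kappa$, there is an extension $Y$ of some order $k$ with density less than $\rho$ and $c(\Sigma(Y))<\beta$. Mixing a dominating distribution with a small amount of the uniform one, we find a random sign vector $\xi$ with $\Sigma(Y)\prec\beta\,\E\xi\xi^T$. Let $k'$ be a large multiple of $4k$, so that $J=\binom{k'}2$ is even. There are sign vectors $\xi_1,\dots,\xi_J$ with
\[
\Sigma':=\frac\beta J\sum_j\xi_j\xi_j^T\succeq\Sigma(Y).
\]

Write $\Sigma'-\Sigma(Y)=\frac2{k'}\sum_{s=1}^{2L^2}z_sz_s^T$. Take the direct sum of $k'/k$ copies of $Y$, choose $2L^2$ pairs $x<y$ that join different copies, and give them the labels $z_s$. These labels may be large, but they raise the rank by at most $4L^3$. For large $k'$ we obtain an extension $Y'$ with density less than $\rho$ and $\Sigma(Y')=\Sigma'$.

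Use the complete graph, with a separate color for each pair $x<y$. Then $Y'$ has type $v=(\sqrt{k'-1}\,\ell_{xy})_{x<y}$, and
\[
\sum_jv_jv_j^T=J\Sigma'=\beta\sum_j\xi_j\xi_j^T .
\]
Hence $(\sqrt\beta\,\xi_j)_j=Ov$ for some $O\in O(J)$. By Lemmas~\ref{lem:move} and~\ref{lem:dense}, there are extensions with the density of $Y'$ whose types are arbitrarily close to $Ov$. Lemma~\ref{lem:fill} gives $\limsup m\,d_r(I_m\otimes X)^2\le\beta$.

\emph{Lower bound.} Let $Y$ be a best approximation of $I_m\otimes X$, with error $d$. Choose unit vectors $u_1,\dots,u_m\in\R^{\lceil\sqrt m\rceil}$ with $\max_{x\ne y}|u_x^Tu_y|=o(1)$; normalized random sign vectors will do. The blocks
\[
Y'_{xy}=Y_{xy}-(u_x^Tu_y)(Y_{xx}-X)
\]
form an extension of rank at most $r+L\lceil\sqrt m\rceil$. The entries of its labels are at most $(1+o(1))d$ in modulus, so $c(\Sigma(Y'))\le(1+o(1))md^2$ by Lemma~\ref{lem:c}. Continuity of $\kappa$ completes the proof.
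\end{proof}

\section{Bounds based on the Hanson--Wright inequality}\label{sec:hw}

To bound $\kappa$ from above, we need an extension whose second moments split into a row factor and a column factor. Where \cite{Bud} inserts a random matrix $QQ^T$ between the factors of $X$, we insert the orthogonal projection onto a rescaled Gaussian subspace. We analyze it by the leave-out method of random matrix theory \cite{SB}, using two standard estimates.

\begin{theorem}[\cite{RV,DS}]\label{thm:gauss}
There is an absolute constant $C$ such that, for a standard Gaussian vector $g$, a fixed matrix $A$ and $t\ge0$,
\[
\Pr\{|g^TAg-\tr A|\ge t\}\le2\exp\Big(-\frac1C\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|_2}\Big\}\Big).
\]
For $n\ge R$, all singular values of an $n\times R$ standard Gaussian matrix are within $\sqrt R+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
\end{theorem}

\begin{lemma}\label{lem:sketch}
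Let $P=\diag(\theta_1,\dots,\theta_N)$ with $\theta_a\in(0,1)$. Put $w_a=\theta_a(1-\theta_a)$ and $w=\sum_aw_a$. For every $\varepsilon>0$ there is a symmetric extension $\Pi$ of $P$, of some order $k$ and density at most $\tr P$, such that for all $a,b,a',b'\in[N]$
\begin{equation}\label{eq:product}
\Big|\frac2k\sum_{x<y}\Pi_{xy}(a,b)\Pi_{xy}(a',b')-\delta_{aa'}\delta_{bb'}\frac{w_aw_b}w\Big|\le\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $k\to\infty$. Constants may depend on $P$, and all error terms are uniform in the indices. For $i=(x,a)\in[k]\times[N]$, write $\theta_i=\theta_a$, $w_i=w_a$ and $\nu_i=\theta_i/(1-\theta_i)$. Take independent standard Gaussian vectors $g_i\in\R^R$, where $R=\lfloor k\tr P\rfloor$, and set
\[
W=\sum_i\nu_ig_ig_i^T,\qquad Q(i,j)=\sqrt{\nu_i\nu_j}\;g_i^TW^{-1}g_j .
\]
Then $Q$ is an orthogonal projection of rank $R$. For $i\ne j$, let $W_{ij}$ be $W$ without the terms $i$ and $j$. By the Woodbury identity, the principal submatrix of $Q$ on $\{i,j\}$ equals
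\begin{equation}\label{eq:wood}
I_2-(I_2+Z)^{-1},\qquad Z(u,v)=\sqrt{\nu_u\nu_v}\;g_u^TW_{ij}^{-1}g_v,\quad u,v\in\{i,j\}.
\end{equation}

Since $\tr P<N$, Theorem~\ref{thm:gauss} places the spectra of $W$ and of all $W_{ij}$ in an interval $[C_1k,C_2k]$, $C_1>0$, except with exponentially small probability. In that case $s=\tr W^{-1}$ is of order one and $\tr W^{-2}$ is of order $1/k$. The difference $W_{ij}^{-1}-W^{-1}$ has rank at most two, so
\[
\tr W_{ij}^{-1}=s+\mathcal O(k^{-1}),\qquad\tr W_{ij}^{-2}=(1+\mathcal O(k^{-1}))\tr W^{-2}.
\]
Conditionally on $W_{ij}$, apply the Hanson--Wright inequality to the vector $(g_i,g_j)$. It gives $|g_u^TW_{ij}^{-1}g_v-\delta_{uv}s|\le k^{-1/3}$ for $u,v\in\{i,j\}$, except with probability exponentially small in $k^{1/3}$. Let $\mathcal G$ be the event that these bounds and the spectral bounds hold for all $i\ne j$. The probability of its complement decays faster than any power of $k$.

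On $\mathcal G$, formula \eqref{eq:wood} gives $Q(i,i)=\nu_is/(1+\nu_is)+o(1)$. Since $\tr Q=R$, this forces $s=1+o(1)$. Therefore
\[
Q(i,i)=\theta_i+o(1),\qquad Q(i,j)=\frac{Z(i,j)}{\det(I_2+Z)}=(1+o(1))\sqrt{w_iw_j}\;g_i^TW_{ij}^{-1}g_j=o(1).
\]
Let $\mathcal G_{ij}\supset\mathcal G$ be the event that the spectral bound holds for $W_{ij}$. By independence,
\[
\E\big[(g_i^TW_{ij}^{-1}g_j)^2\,\mathbf 1_{\mathcal G_{ij}}\big]=\E\big[\tr W_{ij}^{-2}\,\mathbf 1_{\mathcal G_{ij}}\big].
\]
By the Cauchy--Schwarz inequality, replacing $\mathcal G_{ij}$ with $\mathcal G$ changes each side by $o(1/k)$. Thus $\E[Q(i,j)^2\mid\mathcal G]=(1+o(1))w_iw_j\zeta$, where $\zeta=\E[\tr W^{-2}\mid\mathcal G]$ does not depend on $i$ or $j$. The identity $\sum_{j\ne i}Q(i,j)^2=Q(i,i)-Q(i,i)^2$ now yields $\zeta=(1+o(1))/(kw)$.

The sign changes $g_i\mapsto-g_i$ preserve $\mathcal G$. So the product of two distinct entries of an off-diagonal block $Q_{xy}$ has conditional mean zero. Finally, set $T_x=P^{1/2}Q_{xx}^{-1/2}=I+o(1)$ and $\Pi_{xy}=T_xQ_{xy}T_y^T$. This is a symmetric extension of $P$ of rank $R$. Since $\|Q\|_F^2=\mathcal O(k)$, the correction changes the normalized sums in \eqref{eq:product} by $o(1)$. Their conditional expectations are therefore within $\varepsilon/2$ of the stated values for large $k$. A direct sum of sufficiently many independent samples satisfies \eqref{eq:product} with positive probability, by the law of large numbers.
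\end{proof}

Let $X\in\R^{L\times L}$ and $0<\rho<\rank X$. For positive probability vectors $p$ and $q$, take the thin singular value decomposition $M=D_p^{1/2}XD_q^{1/2}=\sum_a\sigma_au_av_a^T$. With $\lambda$ from \eqref{eq:Phi}, put $\phi_a=\sigma_a(\lambda-\sigma_a)_+$ and
\[
A=D_p^{-1/2}\Big(\sum_a\phi_au_au_a^T\Big)D_p^{-1/2},\qquad
B=D_q^{-1/2}\Big(\sum_a\phi_av_av_a^T\Big)D_q^{-1/2},\qquad\Phi=\Phi_\rho(M)>0 .
\]
These depend continuously on $(p,q)$, and $\sum_ip_iA(i,i)=\sum_jq_jB(j,j)=\Phi$.

\begin{lemma}\label{lem:weights}
With this notation, for all probability vectors $p'$ and $q'$,
\begin{align}
\kappa(X,\rho)&\le\frac\pi{2\Phi}\max_iA(i,i)\max_jB(j,j),\label{eq:w1}\\
\Phi_\rho\big(D_{p'}^{1/2}XD_{q'}^{1/2}\big)&\le\frac1\Phi\Big(\sum_ip'_iA(i,i)\Big)\Big(\sum_jq'_jB(j,j)\Big).\label{eq:w2}
\end{align}
If $X$ is symmetric positive semidefinite and $p=q$, then also
\begin{equation}\label{eq:w3}
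\kappa(X,\rho)\le c(A)^2/\Phi .
\end{equation}
\end{lemma}
\begin{proof}
For the indices with $\sigma_a<\lambda$, put $\theta_a=\sigma_a/\lambda$. Let $F$ and $G$ have the corresponding columns $\sqrt\lambda D_p^{-1/2}u_a$ and $\sqrt\lambda D_q^{-1/2}v_a$. Then $X=X_1+FPG^T$, where $P=\diag(\theta_a)$ and $\rank X_1+\tr P=\rho$. With $\Pi$ from Lemma~\ref{lem:sketch}, the matrix
\[
Y=I_k\otimes X_1+(I_k\otimes F)\,\Pi\,(I_k\otimes G)^T
\]
is an extension of $X$ of density at most $\rho$. Its labels are $(F\Pi_{xy}G^T,F\Pi_{xy}^TG^T)$. We have $\phi_a=\lambda^2w_a$ and $\Phi=\lambda^2w$. So, as $\varepsilon\to0$, the matrix $\Sigma(Y)$ tends to the second-moment matrix of a random pair $(Z,Z')$ with
\[
\E\,Z(i,j)Z(i',j')=\E\,Z'(i,j)Z'(i',j')=A(i,i')B(j,j')/\Phi .
\]
Now \eqref{eq:w1} follows from Lemma~\ref{lem:c}, and \eqref{eq:w2} follows from \eqref{eq:test1}.

In the semidefinite case $F=G$, $A=B$ and $Z'=Z^T$. Choose a random sign vector with $A\preceq c(A)\E\xi\xi^T$, and an independent copy $\xi'$. Then $A\otimes A\preceq c(A)^2\,\E\xi\xi^T\otimes\E\xi\xi^T$. Hence the second-moment matrix of $(Z,Z^T)$ is dominated by $c(A)^2/\Phi$ times that of the sign vector $(\xi\xi'^T,\xi'\xi^T)$.
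\end{proof}

\begin{theorem}\label{thm:compare}
For every square matrix $X$ and $\rho>0$, the objective in \eqref{eq:Psi} is concave, and
\[
\Psi_\rho(X)^2\le\kappa(X,\rho)\le\frac\pi2\Psi_\rho(X)^2,\qquad\Psi_{\rho m}(I_m\otimes X)^2=\frac1m\Psi_\rho(X)^2 .
\]
If $X$ is diagonal, then $\kappa(X,\rho)=\Psi_\rho(X)^2$.
\end{theorem}
\begin{proof}
All quantities vanish if $\rho\ge\rank X$, so assume otherwise. The square root of the right side of \eqref{eq:w2} is concave in $(p',q')$, and it touches the objective at $(p,q)$. The objective is therefore concave on positive weights, and everywhere by continuity. For $I_m\otimes X$ we may then average optimal weights over all permutations of the $m$ blocks, which gives the stated identity.

The lower bound on $\kappa$ is \eqref{eq:test2} with $S=D_p^{1/2}$ and $T=D_q^{1/2}$. For the upper bound, fix $\varepsilon\in(0,1)$ and consider the map
\[
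p_i\mapsto(1-\varepsilon)\frac{p_iA(i,i)}\Phi+\frac\varepsilon L,\qquad q_j\mapsto(1-\varepsilon)\frac{q_jB(j,j)}\Phi+\frac\varepsilon L .
\]
It is a continuous self-map of the set of pairs of probability vectors with entries at least $\varepsilon/L$. By Brouwer's theorem it has a fixed point, at which all $A(i,i)$ and $B(j,j)$ are at most $\Phi/(1-\varepsilon)$. Apply \eqref{eq:w1}, use $\Phi\le\Psi_\rho(X)^2$, and let $\varepsilon\to0$.

If $X$ is diagonal, we may change the signs of its rows to make it nonnegative; this affects neither $\kappa$ nor $\Psi$. The map then preserves the set $p=q$, so it has a fixed point there. At that point $A$ is diagonal, and $c(A)\le\|A\|_2\le\Phi/(1-\varepsilon)$. Apply \eqref{eq:w3}.
\end{proof}

\section{Classes of matrices}\label{sec:classes}

Throughout this section, $n\to\infty$ and $r/n\to\alpha\in(0,1)$. For $X\in\R^{L\times L}$, let $X^{[n]}$ be $I_{\lfloor n/L\rfloor}\otimes X$ padded with zeros to size $n\times n$. Padding with zeros and permuting rows or columns change neither $d_r$ nor $\Psi_r$. We allow real ranks in the notation $d_r$.

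\subsection{Band matrices}

Call a sequence $X_n\in\R^{n\times n}$ \emph{localized} if $\sup_n\|X_n\|_2<\infty$ and the following holds. For every $\eta>0$ there is $L_0$ such that, for all large $n$, the set $[n]$ has a partition into parts of size at most $L_0$ with
\[
\sum_{i,j\text{ in different parts}}X_n(i,j)^2\le\eta n .
\]
Matrices with fixed band width and uniformly bounded entries are localized: cut $[n]$ into long intervals. So are matrices with a fixed stencil and uniformly bounded entries on growing cubic grids of any fixed dimension: cut the grid into large cubes.

\begin{lemma}\label{lem:transfer}
For every $K,\varepsilon>0$ there is $\eta=\eta(K,\varepsilon,\alpha)>0$ with the following property. Let $X\in\R^{L\times L}$ and $\|X\|_2\le K$. For all large $n$, every $Z$ with $\|Z-X^{[n]}\|_F^2\le\eta n$ satisfies
\[
\big|\sqrt n\,d_r(Z)-\sqrt{L\kappa(X,\alpha L)}\big|\le\varepsilon,\qquad
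\big|\sqrt n\,\Psi_r(Z)-\sqrt L\,\Psi_{\alpha L}(X)\big|\le\varepsilon .
\]
\end{lemma}
\begin{proof}
The functions $t\mapsto L\kappa(X,tL)$ and $t\mapsto L\Psi_{tL}(X)^2$ are convex. By \eqref{eq:crude} and Theorem~\ref{thm:compare}, their values lie in $[0,\pi K^2/(2t)]$. So there is $\beta\in(0,\alpha)$, depending only on $K,\varepsilon,\alpha$, such that their square roots vary by at most $\varepsilon/3$ on $[\alpha-\beta,\alpha+\beta]$.

The matrix $E=Z-X^{[n]}$ is the sum of a matrix of rank at most $\beta n/2$ and a matrix of spectral norm at most $\sqrt{2\eta/\beta}$. By Theorem~\ref{thm:AK}, \eqref{eq:sub} and \eqref{eq:crude}, both $d_{\beta n}(E)$ and $\Psi_{\beta n}(E)$ are at most $C_\beta\sqrt{\eta/n}$ for large $n$. Choose $\eta$ with $C_\beta\sqrt\eta\le\varepsilon/3$. We have
\[
d_{r+\beta n}(X^{[n]})-d_{\beta n}(E)\le d_r(Z)\le d_{r-\beta n}(X^{[n]})+d_{\beta n}(E),
\]
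and the same inequalities hold for $\Psi$ by \eqref{eq:sub}. It remains to apply Theorems~\ref{thm:limit} and~\ref{thm:compare} to $X^{[n]}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(X_n)$ be localized; for example, let $X_n$ have fixed band width and uniformly bounded entries. If $r/n\to\alpha\in(0,1)$, then
\[
\Psi_r(X_n)-o(n^{-1/2})\le d_r(X_n)\le\sqrt{\pi/2}\;\Psi_r(X_n)+o(n^{-1/2}).
\]
\end{theorem}
\begin{proof}
Let $K>\sup_n\|X_n\|_2$, fix $\varepsilon>0$, and take $\eta$ from Lemma~\ref{lem:transfer}. We modify $X_n$ three times, each time by at most $\frac13\sqrt{\eta n}$ in the Frobenius norm.

First, delete the entries outside the diagonal blocks of a suitable partition. The blocks have size at most $L_0$ and spectral norm at most $K$. Second, replace each block by a nearest element of the same size in a fixed, sufficiently fine net $\{N_1,\dots,N_T\}$ of such matrices. Let $n_t$ be the number of occurrences of $N_t$.

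Third, fix a large integer $L$ and put $m=\lfloor n/L\rfloor$. Keep $m\lfloor n_t/m\rfloor$ copies of each $N_t$ and replace the others by zero. The squared Frobenius norm of this change is at most $TmL_0K^2$, which is at most $\eta n/9$ if $L$ is large.

Let $X$ be the direct sum of $\lfloor n_t/m\rfloor$ copies of each $N_t$. For large $n$ its size is at most $n/m<L+1$, and we pad it with zeros to size $L$. Up to a permutation, the modified matrix is $X^{[n]}$. The matrix $X$ may depend on $n$, but it ranges over a finite set and has $\|X\|_2\le K$. So Lemma~\ref{lem:transfer} applies for all large $n$. Theorem~\ref{thm:compare} gives the claim, since $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Diagonal matrices}

\begin{corollary}\label{cor:diag}
If $X_n$ are diagonal with uniformly bounded entries and $r/n\to\alpha\in(0,1)$, then $d_r(X_n)=\Psi_r(X_n)+o(n^{-1/2})$. Moreover, if $x_i$ are the moduli of the nonzero entries of $X_n$ and $r<\rank X_n$, then
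\[
\Psi_r(X_n)=\frac s{\sqrt{\sum_i\theta_i(1-\theta_i)}},\qquad\theta_i=\Big(1-\frac s{x_i}\Big)_+,
\]
where $s>0$ is determined by $\sum_i\theta_i=r$.
\end{corollary}
\begin{proof}
With the partition into singletons, the matrix $X$ in the last proof is diagonal. The first claim then follows from the equality in Theorem~\ref{thm:compare}.

For the formula we may take $X_n=\diag(x_i)$. Put $w=\sum_i\theta_i(1-\theta_i)$ and $p_i=q_i=\theta_i(1-\theta_i)/w$. Then $\lambda=s/w$ and $\Phi=s^2/w$. As positive weights tend to these, $A(i,i)$ and $B(i,i)$ tend to
\[
x_i(\lambda-p_ix_i)=\lambda\min\{s,x_i\}\le\Phi,
\]
provided we keep $p=q$. By \eqref{eq:w2}, the chosen weights are optimal.
\end{proof}

\subsection{Band matrices near the upper bound}

\begin{theorem}\label{thm:sharp}
For every $\alpha\in(0,1)$ and $\beta>\sqrt{2/\pi}$ there is a square matrix $X$ such that, when $r/n\to\alpha$,
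\[
\lim\sqrt n\,d_r(X^{[n]})\ \ge\ \beta^{-1}\lim\sqrt n\,\Psi_r(X^{[n]})\ >\ 0 .
\]
\end{theorem}
\begin{proof}
Fix $\beta_0$ with $\sqrt{2/\pi}<\beta_0<\beta$. If $x$ is uniform on the unit sphere of $\R^k$, then $\sqrt k\,\E|x(1)|\to\sqrt{2/\pi}$. Fix a large $k\ge2$, take many independent samples of $x$, and include all their signed permutations. By the uniform law of large numbers, we obtain unit vectors $x_1,\dots,x_N$ with
\[
\frac1N\sum_ix_ix_i^T=\frac{I_k}k,\qquad\frac1N\sum_i|x_i^Tz|\le\frac{\beta_0}{\sqrt k}\|z\|\quad\text{for all }z .
\]
The matrix $U$ with rows $u_i^T=\sqrt{k/N}\,x_i^T$ has orthonormal columns, and $\|Uz\|_1\le\beta_0\sqrt N\|z\|$. If $\|E\|_{\max}\le1$ and $\|W\|_F=1$, then
\[
\langle U^TEU,W\rangle\le\sum_j\|UWu_j\|_1\le\beta_0\sqrt N\sum_j\|Wu_j\|\le\beta_0N .
\]
So $S_0=U^T/\sqrt N$ satisfies $\|S_0ES_0^T\|_F\le\beta_0$. For the matrix $UU^T$ with uniform weights, $A$ and $B$ have constant diagonals. Hence \eqref{eq:w2} gives $\Psi_\rho(UU^T)^2=\Phi_\rho(I_k/N)$ for $0<\rho<k$.

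Choose an integer $N'\ge0$ such that $\rho=\alpha N-(1-\alpha)N'$ lies in $(0,k)$. For large $\Lambda$, put
\[
X=UU^T\oplus\Lambda I_{N'},\qquad S=S_0\oplus\Lambda^{-1/4}I_{N'},\qquad L=N+N'.
\]
Then $\alpha L=\rho+N'<\rank X$, and $\|SES^T\|_F\le\beta\|E\|_{\max}$ for all $E$. Also $SXS^T=(I_k/N)\oplus\Lambda^{1/2}I_{N'}$. By \eqref{eq:sub} and \eqref{eq:test2},
\[
0<\Psi_{\alpha L}(X)^2\le\Phi_\rho(I_k/N)=\Phi_{\alpha L}(SXS^T)\le\beta^2\kappa(X,\alpha L).
\]
Apply Theorems~\ref{thm:limit} and~\ref{thm:compare}.
\end{proof}

\subsection{Toeplitz matrices}

Let $f$ be a continuous function on the circle that has real Fourier coefficients and is nonzero almost everywhere. Put $T_n(f)=(\hat f(i-j))_{i,j\in[n]}$. With integrals taken against normalized Lebesgue measure, define $\lambda$, $g$ and $\psi>0$ by
\[
\int\min\{1,|f|/\lambda\}=\alpha,\qquad g=|f|\,(\lambda-|f|)_+,\qquad\psi^2=\int g .
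\]
The spectral measure of a stationary sequence $(\xi_j)_{j\in\Z}$ is the measure with Fourier coefficients $\E\xi_0\xi_j$. Let $\mathcal S$ be the set of spectral measures of strictly stationary sequences with values $\pm1$. It is a convex, weakly compact set of even probability measures. We identify a measure with its density when it has one.

\begin{theorem}\label{thm:toep}
For such $f$ and $r/n\to\alpha\in(0,1)$, the limit $\delta=\lim\sqrt n\,d_r(T_n(f))$ exists, and
\[
\psi\le\delta\le\sqrt{\pi/2}\;\psi .
\]
If $\delta=\psi$, then $g/\psi^2\in\mathcal S$. If $f\ge0$, the converse also holds.
\end{theorem}
\begin{proof}
Let $C_L(f)$ be the average of $T_L(f)$ over the cyclic shifts of its index set \cite{Chan}. It is circulant, and its eigenvalues are the values of a Fej\'er mean of $f$ at the $L$th roots of unity. We have
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\big\|T_n(f)-C_L(f)^{[n]}\big\|_F^2=0 .
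\]
This is immediate for trigonometric polynomials. It extends to continuous $f$ because both matrices are linear in $f$ and have spectral norm at most $\|f\|_\infty$. By Lemma~\ref{lem:transfer}, the limit $\delta$ exists and
\[
\delta^2=\lim_{L\to\infty}L\kappa_L,\qquad\kappa_L=\kappa(C_L(f),\alpha L).
\]

Apply Lemma~\ref{lem:weights} to $C_L(f)$ with uniform weights and $\rho=\alpha L$. The Fej\'er means converge uniformly, so the threshold in \eqref{eq:Phi}, multiplied by $L$, tends to $\lambda$. It follows that $L\Phi\to\psi^2$, that $A=B$ is circulant with diagonal entries $\Phi$, and that $\|LA-C_L(g)\|_2\to0$. Theorem~\ref{thm:compare} and \eqref{eq:w1} give $\Phi\le\kappa_L\le\frac\pi2\Phi$, which proves the two inequalities.

Suppose that $f\ge0$ and $g/\psi^2\in\mathcal S$. Take $L$ consecutive terms of the corresponding sign sequence and apply a uniform random cyclic shift. The resulting vector has second-moment matrix $C_L(g)/\psi^2$. Thus $c(LA)\le\psi^2+o(1)$, and \eqref{eq:w3} gives
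\[
L\kappa_L\le c(LA)^2/(L\Phi)\le\psi^2+o(1).
\]
Hence $\delta=\psi$.

Conversely, let $u$ be an even real trigonometric polynomial and let $t>0$ be small. Let $S$ be the $L\times L$ circulant whose eigenvalues are the values of $1+tu$. For $\xi\in\{\pm1\}^L$, we have $\|S\xi\|^2=L\int(1+tu)^2d\mu$, where $\mu\in\mathcal S$ belongs to a random shift of the periodic extension of $\xi$. So \eqref{eq:test2} with $T=I_L$ gives
\[
\frac1L\Phi_{\alpha L}(SC_L(f))\le L\kappa_L\max_{\mu\in\mathcal S}\int(1+tu)^2d\mu .
\]
By Lemma~\ref{lem:Phi}, the lower limit of the left side is at least
\[
\int h_\lambda\big((1+tu)|f|\big)-\alpha\lambda^2=\psi^2+2t\int ug+\mathcal O(t^2).
\]
If $\delta=\psi$, comparing the terms of first order in $t$ gives $\int ug/\psi^2\le\max_{\mu\in\mathcal S}\int u\,d\mu$. This holds for every $u$, so $g/\psi^2\in\mathcal S$ by the Hahn--Banach theorem.
\end{proof}

\begin{corollary}\label{cor:lap}
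In Theorem~\ref{thm:toep}, $\delta>\psi$ whenever $\alpha>\|f\|_1/\|f\|_\infty$. For the second-difference matrix $T_n=\operatorname{tridiag}(-1,2,-1)$, we have $\delta=\psi$ if and only if $\alpha\le1/2$, and in that case
\[
d_r(T_n)=(1+o(1))\sqrt{\frac4r-\frac6n}.
\]
\end{corollary}
\begin{proof}
If $\alpha>\|f\|_1/\|f\|_\infty$, then $\lambda<\|f\|_\infty$, so $g$ vanishes on an arc. By a theorem of Borichev, Sodin and Weiss \cite{BSW}, a finitely valued stationary sequence whose spectral measure vanishes on an arc is periodic. Its spectral measure is then atomic. Hence $g/\psi^2\notin\mathcal S$.

For $f(x)=2-2\cos x$ we have $\|f\|_1/\|f\|_\infty=1/2$. If $\alpha\le1/2$, then $\lambda=2/\alpha\ge4$ and
\[
g(x)=(2\lambda-8)(1-\cos x)+2(1-\cos2x),\qquad\psi^2=4/\alpha-6 .
\]
By convexity it suffices to show that $1-\cos jx\in\mathcal S$. Pair $i$ with $i+j$ whenever $i\bmod2j\in\{0,\dots,j-1\}$. Give the two members of each pair opposite uniform signs, independently over pairs, and shift the sequence by a uniform element of $\{0,\dots,2j-1\}$. The covariance is $-1/2$ at lags $\pm j$ and zero at all other nonzero lags, as required.
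\end{proof}

\subsection{Banded random uniform matrices}

As in \cite{Bud}, let $U_{n,b}$ have independent entries uniform in $(-1,1)$ on its $2b-1$ central diagonals, and zeros elsewhere.

\begin{corollary}\label{cor:random}
For fixed $b$ and $r/n\to\alpha\in(0,1)$, both $\sqrt n\,d_r(U_{n,b})$ and $\sqrt n\,\Psi_r(U_{n,b})$ converge almost surely to deterministic limits. The first limit lies between $1$ and $\sqrt{\pi/2}$ times the second.
\end{corollary}
\begin{proof}
Follow the proof of Theorem~\ref{thm:main} with a partition into intervals of length $L_0$. The complete blocks are independent and identically distributed. By Hoeffding's inequality and the Borel--Cantelli lemma, each $n_t/n$ converges almost surely to a constant $\nu_t$. Replace $\lfloor n_t/m\rfloor$ by $\max\{\lceil\nu_tL\rceil-1,0\}$. For large $n$ there are enough blocks of each kind, and at most $2Tm$ blocks are discarded. So for every $\eta$ a single deterministic matrix $X$ serves for all large $n$. Apply Lemma~\ref{lem:transfer} and Theorem~\ref{thm:compare}.
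\end{proof}

\section{Discussion}

Our results bear on the questions of \cite{Bud} in three ways. First, for localized sequences and proportional ranks, \eqref{eq:main} and \eqref{eq:crude} show that the factor $C\log(4n^2)$ in Theorem~\ref{thm:bud} can be replaced by $\pi/2$, at the cost of an additive $o(n^{-1/2})$.

Second, in this regime the distance is governed by the bulk of the weighted singular values rather than by the spectral norm. For Toeplitz matrices with $\alpha\le\|f\|_1/\|f\|_\infty$ we have $\psi^2=\|f\|_1^2/\alpha-\|f\|_2^2$, in which $\|f\|_\infty$ does not appear.

Third, Corollaries~\ref{cor:diag} and~\ref{cor:lap} give families with a known asymptotic optimum, against which alternating projections and other methods can be compared. For the identity, the formula $\sqrt{(n-r)/(rn)}$ agrees, for $\alpha$ near one, with the rate $r^{-1}\sqrt{n-r}$ observed in \cite{Bud}.

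The results have limitations. The constructions of Section~\ref{sec:had} are very large and give neither a useful rate of convergence nor a practical algorithm. We do not treat general matrices of growing band width, or ranks $r=o(n)$. Some structural assumption is necessary: a normalized Hadamard matrix has $d_r\le n^{-1/2}$ and $\Psi_r^2\ge1/r-1/n$, so the lower bound in \eqref{eq:main} fails for it when $\alpha<1/2$. Finally, the exact limit $\kappa$ is an infimum over extensions of unbounded order, and we do not know whether it can always be computed to arbitrary accuracy.

\end{document}
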